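# OPTIMAL RETRACTIONS ONTO GENERALIZED NONEXPANSIVE RETRACTS IN $L_p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how regular a retraction onto a generalized nonexpansive retract of $L_p[0,1]$, $1<p<\infty$, can be made. All finite-dimensional retracts of this kind are Lipschitz retracts if and only if $p<(3+\sqrt5)/2$. The best modulus of continuity on bounded sets that can be guaranteed for them is $t(\log(e/t))^{1/p}$ at this threshold and $t^{1/p+1/(p-1)}$ above it. Without a restriction on the dimension, it is $t^{\min\{p/2,\,2/p\}}$.

*Key words and phrases.* Duality mapping, generalized nonexpansive retract, Lipschitz retraction, modulus of continuity, rectifiable curve.

## 1. Introduction

Let $E$ be a smooth, strictly convex and reflexive Banach space with duality mapping $J$. Ibaraki and Takahashi [4] introduced sunny generalized nonexpansive retractions on $E$ as a substitute for the metric projections of Hilbert space. Their ranges were identified in 2007.

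**Theorem 1.1** (Kohsaka & Takahashi [5, Theorem 3.3]). *For a nonempty closed subset $C$ of $E$, being a generalized nonexpansive retract, being a sunny generalized nonexpansive retract, and having a closed convex image $JC$ are equivalent properties.*

Thus a generalized nonexpansive retraction can always be replaced by a sunny one. In Hilbert space the sunny retraction is nonexpansive. We ask how much of this regularity can be added to Theorem 1.1 in $L_p$, if any retraction onto $C$ is allowed.

Continuity of generalized projections and sunny generalized nonexpansive retractions was studied by Alber [1] and by Aoyama, Kohsaka and Takahashi [2]. In $L_p$, the standard estimates give the Hölder exponent $\min\{p/2,2/p\}$ on bounded sets. Arbitrary retractions onto subspaces and convex sets have been studied since Lindenstrauss [9]; see also Medina [10]. The same exponent appears in Naor's work [11] on the extension of Hölder mappings.

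For convex sets the obstructions come from high dimension, since every finite-dimensional closed convex set is a Lipschitz retract. This follows, for example, from the extension methods of Lee and Naor [8] and Lang and Schlichenmaier [6]. These methods need a convex or Lipschitz connected target, and the sets of Theorem 1.1 turn out to be neither in general.

By the *dimension* of a generalized nonexpansive retract $C$ we mean the dimension of the affine hull of $JC$. Let $\tau=(3+\sqrt5)/2$, the square of the golden ratio, and for $0<t\le1$ put

$$
\omega_p(t)=\begin{cases}
t & (1<p<\tau),\\
t\,(\log(e/t))^{1/p} & (p=\tau),\\
t^{\frac1p+\frac1{p-1}} & (p>\tau).
\end{cases}
$$

Our main result is that every finite-dimensional generalized nonexpansive retract of $L_p$ admits a retraction with modulus $O(\omega_p)$ on bounded sets, and that a one-dimensional example in $L_p[0,1]$ admits nothing better (Theorem 4.1). For $p\ge\tau$ the example contains no nonconstant rectifiable curve. The upper bound comes from an extension theorem (Theorem 3.4). The retraction it produces is not claimed to be generalized nonexpansive, and for $p>2$ the sunny one can be strictly worse (Example 4.3). In the last section we show that, when the dimension is unrestricted, the exponent $\min\{p/2,2/p\}$ cannot be improved (Theorem 5.1).

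## 2. Preliminaries

All spaces are real. Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. A *retraction* onto $C$ is a mapping into $C$ that fixes each point of $C$. A nonempty closed set $C\subset E$ is a *generalized nonexpansive retract* if some retraction $R:E\to C$ satisfies $\phi(Rx,y)\le\phi(x,y)$ for all $x\in E$ and $y\in C$. The sunny generalized nonexpansive retraction $R_C$ is characterized as follows [4], [5, Lemma 2.5]: for $z\in C$,

$$
z=R_Cx\iff\langle x-z,Jy-Jz\rangle\le0\quad\text{for all }y\in C.\tag{2.1}
$$

From now on $1<p<\infty$, $L_p=L_p(\mu)$ for an arbitrary measure $\mu$, and

$$
q=\frac p{p-1},\qquad r=q-1,\qquad p_-=\min\{p,2\},\qquad p_+=\max\{p,2\}.
$$

The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $p$ and on the parameters indicated. The inequality of Xu and Roach [14] gives

$$
\langle x-y,Jx-Jy\rangle\gtrsim\max\{\|x\|,\|y\|\}^{2-p_+}\|x-y\|^{p_+}\qquad(x\ne y\text{ in }L_p).\tag{2.2}
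$$

In particular, $J^{-1}$ is Lipschitz when $p\le2$.

On a normed space let $P_ay=\|y\|^{a-1}y$ and $P_a0=0$, where $a>0$. For real $s$ write $s^{[a]}=P_as$. Then

$$
J^{-1}u=P_{p-1}\big(u^{[r]}\big)\qquad(u\in L_q),
$$

where $u^{[r]}$ is taken pointwise and $P_{p-1}$ acts on $L_p$.

**Lemma 2.1.** *Let $a>0$ and $k\ge1$. In every normed space the following hold, with constants depending on $a$ and $k$.*

(a) *If $y\ne y'$, then $\|P_ay-P_ay'\|\asymp\|y-y'\|\,(\|y\|+\|y-y'\|)^{a-1}$.*

(b) *If $D=\|y_1-y_0\|>0$ and $y,y'$ lie within distance $kD$ of $y_0$, then*

$$
\|P_ay-P_ay'\|\lesssim\big(\|y-y'\|/D\big)^{\min\{a,1\}}\,\|P_ay_1-P_ay_0\|.
$$

*If $\|y_0\|\ge2kD$, the exponent can be replaced by $1$. Otherwise $\|P_ay_1-P_ay_0\|\asymp D^a$.*

*Proof.* If $\|y'\|=t\le1=\|y\|$, then $\|P_ay-P_ay'\|\le\|y-y'\|+|t-t^a|\lesssim\|y-y'\|$. Homogeneity gives the upper bound in (a), and the same bound for the inverse $P_{1/a}$ gives the lower one.

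For (b), apply (a) to the pairs $(y,y')$ and $(y_0,y_1)$. If $\|y_0\|\ge2kD$, both sums in parentheses are comparable to $\|y_0\|$. Otherwise the second is comparable to $D$, and the first lies between $\|y-y'\|$ and $5kD$. □

Put $\omega_p(0)=0$ and $\omega_p(t)=t$ for $t\ge1$. Then $\omega_p$ is increasing and $\omega_p(t)/t$ is nonincreasing. The numbers $p-\tau$ and $p-q-1$ have the same sign, and $\frac1p+\frac1{p-1}=\frac{q+1}p$. Hence

$$
\omega_p(t)^p\asymp t^p\int_0^1(s+t)^{q-p}\,ds\asymp t^p\sum_{j\ge0,\ 2^jt\le3}(2^jt)^{1+q-p}\qquad(0<t\le2).\tag{2.3}
$$

When $p>2$, fix $\kappa$ with $2<\kappa<\min\{p,q+1\}$. Then $\kappa<3$ and

$$
\omega_p(\eta t)^p\lesssim\eta^\kappa\omega_p(t)^p\qquad(0<\eta\le1,\ t>0).\tag{2.4}
$$

For a finite set $S$, let $\Delta_S$ be the simplex of probability vectors on $S$, with the $\ell_1$ norm $|\cdot|_1$. If $I\subset S$, we regard $\Delta_I$ as a face of $\Delta_S$. For a convex function $\Psi$, put

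$$
\Gamma_\Psi(x,x')=\Psi(x)+\Psi(x')-2\Psi\big((x+x')/2\big)\ge0.
$$

A metric space is *$M$-doubling* if each ball can be covered by $M$ balls of half its radius.

## 3. Results on dual convex combinations

By Theorem 1.1, a generalized nonexpansive retract that contains points $z_i$ also contains $J^{-1}(\sum\lambda_iJz_i)$ for $\lambda\in\Delta_S$. For $p>2$ this point can move very fast as $\lambda$ varies. We shall construct a convex Lipschitz function of $\lambda$ that is strongly curved wherever this happens. Its building block is a one-directional form of the Lasry–Lions regularization [7].

**Lemma 3.1.** *Let $\nu$ be a finite measure and let $H>0$. There is a convex $1$-Lipschitz function $Z=Z_{\nu,H}$ on $L_1(\nu)$ with the following property. If $\delta>0$, $\ell'-\ell\ge\delta$ almost everywhere and $\Gamma_Z(\ell,\ell')<H\delta^2/4$, then*

$$
\nu\{|\ell|\le t\}\le8Ht\quad\text{and}\quad\nu\{|\ell'|\le t\}\le8Ht\qquad(t\ge\delta).
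$$

*Proof.* For $c,y\in\mathbb R$ put

$$
g(\ell,c,y)=\int(\ell+y)^+d\nu-\frac H2y^2-cy,\qquad Z(\ell)=\min_c\max_yg(\ell,c,y).
$$

The function $Y(\ell)=\max_yg(\ell,0,y)$ is nonnegative, convex and $1$-Lipschitz. Completing the square gives

$$
\max_yg(\ell,c,y)=Y(\ell-c/H)+c^2/(2H).
$$

So the minimum is attained, and $Z$ is convex and $1$-Lipschitz. Let $c,c'$ be the minimizers for $\ell,\ell'$. Testing with $(c+c')/2$ at the midpoint gives $\Gamma_Z(\ell,\ell')\ge(c-c')^2/(4H)$. The hypothesis therefore implies $|c-c'|<H\delta$.

The one-sided derivatives of $c\mapsto\max_yg(\ell,c,y)$ are the negatives of the smallest and largest maximizers. By the minimality of $c$ and $c'$, the function $g(\ell,c,\cdot)$ has a maximizer $b\ge0$, and $g(\ell',c',\cdot)$ has a maximizer $b'\le0$. Up to an additive constant, $g(\ell',c',y-\delta)-g(\ell,c,y)$ equals

$$
\int\big[(\ell'-\delta+y)^+-(\ell+y)^+\big]d\nu+(H\delta+c-c')y.
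$$

This is strictly increasing in $y$. By the choice of $b$ and $b'$, its value at $b'+\delta$ is at least its value at $b$. Hence $b\le b'+\delta$, and so $|b|,|b'|\le\delta$.

For $y>0$, the inequality $g(\ell,c,b+y)+g(\ell,c,b-y)\le2g(\ell,c,b)$ reads

$$
\int(y-|\ell+b|)^+d\nu\le Hy^2.
$$

Taking $y=4t$ with $t\ge\delta$, we get $2t\,\nu\{|\ell|\le t\}\le16Ht^2$. The same argument at $b'$ applies to $\ell'$. □

**Lemma 3.2.** *Let $(z_i)_{i\in S}$ be a family of at most $m$ points of $L_p$ with diameter at most $D$, and put $z(\lambda)=J^{-1}(\sum_i\lambda_iJz_i)$. There is a convex $1$-Lipschitz function $\Psi$ on $\Delta_S$ such that, for every $\varepsilon>0$, the conditions*

$$
|\lambda-\lambda'|_1\le\varepsilon,\qquad\Gamma_\Psi(\lambda,\lambda')\le\varepsilon|\lambda-\lambda'|_1\tag{3.1}
$$

*imply $\|z(\lambda)-z(\lambda')\|\lesssim D\,\omega_p(\varepsilon)$. In particular, $z(\Delta_S)$ has diameter $\lesssim D$. The constants depend only on $p$ and $m$.*

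*Proof.* The last assertion follows from the first, because (3.1) always holds with $\varepsilon=2$. We may assume that the $z_i$ are not all equal. Put

$$
u_i=Jz_i,\qquad y_i=u_i^{[r]},\qquad y(\lambda)=\Big(\sum_i\lambda_iu_i\Big)^{[r]},\qquad w=\max_iy_i-\min_iy_i.
$$

Fix an index $0\in S$ and let $D'=\max_i\|y_i-y_0\|$. Then $\|y(\lambda)-y_0\|\le\|w\|\le2mD'$. It is enough to arrange that (3.1) implies

$$
\|y(\lambda)-y(\lambda')\|\lesssim D'\omega_p(\varepsilon).\tag{3.2}
$$

Indeed, Lemma 2.1(b) for $P_{p-1}$ then finishes the proof if $p\ge2$ or $\|y_0\|\ge4mD'$. In the remaining case $\|u_i\|=\|y_i\|^{p-1}\lesssim(D')^{p-1}\lesssim D$, and the conclusion follows because $J^{-1}$ is Lipschitz.

If $p\le2$, then $r\ge1$. Lemma 2.1(b), applied pointwise, gives $|y(\lambda)-y(\lambda')|\lesssim|\lambda-\lambda'|_1\,w$, so $\Psi=0$ works. Assume from now on that $p>2$, so that $r<1$.

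*Step 1: normalization.* On the set $\{w>0\}$ consider the probability measure $d\nu=\|w\|^{-p}w^pd\mu$. Define pointwise

$$
\underline u=\min_iu_i,\qquad\overline u=\max_iu_i,\qquad\xi_i=\frac{u_i-\underline u}{\overline u-\underline u}\in[0,1],\qquad a(s)=(1-s)\underline u+s\overline u.
$$

Let $s_0$ be the point of $[0,1]$ at which $|a|$ is least. It is a measurable function. Put $\ell_\lambda=\sum_i\lambda_i\xi_i-s_0\in[-1,1]$, so that $\sum_i\lambda_iu_i=a(s_0+\ell_\lambda)$.

With $U=\max\{|\underline u|,|\overline u|\}$, we have $|a(s)|\ge U|s-s_0|$ on $[0,1]$ and $w\ge r(\overline u-\underline u)U^{r-1}$. Hence the derivative of $a(s)^{[r]}$ is at most $w|s-s_0|^{r-1}$. Integration gives $|y(\lambda)-y(\lambda')|\le r^{-1}w\,|\ell_\lambda^{[r]}-\ell_{\lambda'}^{[r]}|$. Put $v=\ell_{\lambda'}-\ell_\lambda$. By Lemma 2.1(a), the estimate (3.2) will follow from

$$
\mathcal I:=\int_{\{v\ne0\}}|v|^p\,(|\ell_\lambda|+|v|)^{q-p}\,d\nu\lesssim\omega_p(\varepsilon)^p.\tag{3.3}
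$$

*Step 2: definition of $\Psi$.* Let $Q$ range over the half-open dyadic cubes of $\mathbb R^S$ that meet $[0,1]^S$ and have side $\eta_Q\le1$. There are at most $(2/\eta)^m$ such cubes of side $\eta$. Let $\nu_Q$ be the restriction of $\nu$ to $\{\xi\in Q\}$. Put $\theta=(\kappa-2)/(m+7)<1/2$, fix $\lambda^0\in\Delta_S$, and define

$$
\Psi(\lambda)=c_0\sum_Q\sum_{k\in\mathbb Z}\eta_Q^\theta\,2^{-|k|\theta}\big[Z_{\nu_Q,2^k}(\ell_\lambda)-Z_{\nu_Q,2^k}(\ell_{\lambda^0})\big].
$$

Each bracket is convex in $\lambda$, with Lipschitz constant at most the mass of $\nu_Q$. These masses add up to $1$ over the cubes of any fixed side. So the series converges, and $\Psi$ is convex and $1$-Lipschitz for a suitable $c_0=c_0(p,m)>0$.

*Step 3: proof of (3.3).* Assume (3.1) with $\delta=|\lambda-\lambda'|_1>0$, and put $T=\varepsilon/\delta\ge1$. We have $v=V(\xi)$, where $V(\zeta)=\sum_i(\lambda_i'-\lambda_i)\zeta_i$. The functional $V$ oscillates by at most $\eta\delta$ on a cube of side $\eta$.

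Let $\mathcal Q$ be the family of cubes that are maximal among those $Q$ on which $|V|\ge\eta_Q\delta$. They are disjoint and cover $[0,1]^S\setminus\ker V$. On each $Q\in\mathcal Q$, the functional $V$ has constant sign and

$$
\eta_Q\delta\le|V|\le4\eta_Q\delta.
$$

The upper bound is clear if $\eta_Q=1$. Otherwise it holds because the parent of $Q$ contains a point at which $|V|<2\eta_Q\delta$.

For $Q\in\mathcal Q$ put

$$
M_Q=\sup_{t\ge\eta_Q\delta}t^{-1}\nu_Q\{|\ell_\lambda|\le t\}<\infty.
$$

Split the integral over $\{\xi\in Q\}$ according to the dyadic size of $|\ell_\lambda|+\eta_Q\delta$. By (2.3) and (2.4),

$$
\mathcal I\lesssim\sum_{Q\in\mathcal Q}M_Q\,\omega_p(\eta_Q\delta)^p\lesssim\omega_p(\delta)^p\sum_{Q\in\mathcal Q}\eta_Q^\kappa M_Q.\tag{3.4}
$$

Discard the cubes with $M_Q=0$. For each remaining cube choose $k$ with $M_Q/16\le2^k<M_Q/8$. The conclusion of Lemma 3.1 then fails for $\nu_Q$, $2^k$ and $\eta_Q\delta$, so

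$$
\Gamma_{Z_{\nu_Q,2^k}}(\ell_\lambda,\ell_{\lambda'})\ge2^k\eta_Q^2\delta^2/4.
$$

All terms of $\Psi$ are convex and $\Gamma_\Psi(\lambda,\lambda')\le T\delta^2$. With $N_Q=\max\{M_Q,M_Q^{-1}\}$, we obtain

$$
\sum_Q\eta_Q^{2+\theta}M_QN_Q^{-\theta}\lesssim T.\tag{3.5}
$$

If $M_Q\ge1$, its own term in (3.5) gives $M_Q^{1/2}\lesssim T\eta_Q^{-3}$. Thus every cube with $M_Q\ge\eta_Q^m$ satisfies $N_Q\lesssim T^2\eta_Q^{-m-6}$. Since $\kappa=2+\theta+(m+6)\theta$ and $2\theta<1$, for such a cube

$$
\eta_Q^\kappa M_Q\lesssim T\,\eta_Q^{2+\theta}M_QN_Q^{-\theta}.
$$

By (3.5), these cubes contribute $\lesssim T^2$ to the last sum in (3.4). The others contribute at most $\sum_Q\eta_Q^{\kappa+m}\lesssim1$. Using (2.4) once more, we conclude that

$$
\mathcal I\lesssim T^2\omega_p(\varepsilon/T)^p\lesssim T^{2-\kappa}\omega_p(\varepsilon)^p\le\omega_p(\varepsilon)^p.\qquad\square
$$

**Lemma 3.3.** *A generalized nonexpansive retract $C\subset L_p$ of dimension $n<\infty$ is $M$-doubling, where $M$ depends only on $p$ and $n$.*

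*Proof.* It suffices to bound $N$ whenever $z_0,\dots,z_N\in C$ have mutual distances in $[t/2,2t]$ for some $t>0$. Define $u_i$, $y_i$ and $D'$ as in the preceding proof. Lemma 2.1(b) for $P_{p-1}$ gives $\|y_i-y_j\|\gtrsim D'$ for $i\ne j$.

The vectors $u_i-u_0$ span a space of dimension $k\le n$. Renumber them so that the first $k$ have a determinant of maximal absolute value. By Cramer's rule, $u_i-u_0=\sum_{l=1}^k\zeta_{il}(u_l-u_0)$ with $\zeta_i\in[-1,1]^k$. Lemma 2.1(b), applied pointwise, gives

$$
|y_i-y_j|\lesssim|\zeta_i-\zeta_j|_1^{\min\{r,1\}}\max_{1\le l\le k}|y_l-y_0|.
$$

Taking norms, we get $|\zeta_i-\zeta_j|_1\gtrsim1$ for $i\ne j$. This bounds $N$. □

The next proof uses a Whitney cover, as in [6, 8]. In place of a partition of unity, it uses weights that minimize a convex function built from Lemma 3.2.

**Theorem 3.4.** *Let $C$ be a generalized nonexpansive retract of $L_p$, of any dimension. Let $A$ be a nonempty closed $M$-doubling subset of a metric space $(X,d)$. Then every $1$-Lipschitz mapping $f:A\to C$ has an extension $F:X\to C$ such that, for $x\ne x'$,*

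$$
\|F(x)-F(x')\|\le L\,h\,\omega_p\big(d(x,x')/h\big),\qquad h=d(x,x')+d(x,A),\tag{3.6}
$$

*where $L$ depends only on $p$ and $M$.*

*Proof.* For each $k\in\mathbb Z$ choose a maximal $2^k$-separated set $A_k\subset A$. For an index $i=(k,a)$ with $a\in A_k$, put $t_i=2^k$ and $a_i=a$. Write $\delta(x)=d(x,A)$ and

$$
\psi_i(x)=\Big(\min\Big\{1,\ \frac{2\delta(x)}{t_i}-1,\ 5-\frac{d(x,a_i)}{t_i}\Big\}\Big)^+,\qquad I(x)=\{i:\psi_i(x)>0\}.
$$

The function $\psi_i$ is $(2/t_i)$-Lipschitz. If $i\in I(x)$, then $\delta(x)/5<t_i<2\delta(x)$ and $d(x,a_i)<10\delta(x)$. For each $x\notin A$ some index $j$ has $\psi_j(x)=1$: choose $t_j\le\delta(x)<2t_j$ and $d(x,a_j)<3t_j$.

By the doubling property, the sets

$$
S_j=\{i:\ t_j/30\le t_i\le30t_j,\ d(a_i,a_j)\le320t_j\}
$$

have at most $m=m(M)$ elements. Let $\Psi_j$ be the function of Lemma 3.2 for the family $(f(a_i))_{i\in S_j}$, whose diameter is at most $640t_j$. If $x\notin A$ and $d(x,x')\le\delta(x)/2$, the bounds above show that

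$$
I:=I(x)\cup I(x')\subset S_j\quad\text{for every }j\in I.\tag{3.7}
$$

For $x\notin A$, let $\lambda(x)$ be the unique minimizer on $\Delta_{I(x)}$ of

$$
G_x(\lambda)=\sum_i\lambda_i^2+\sum_{j\in I(x)}\psi_j(x)\Psi_j(\lambda)-(2m+3)\sum_i\psi_i(x)\lambda_i.
$$

Put $F(x)=J^{-1}\big(\sum_i\lambda_i(x)Jf(a_i)\big)$, and let $F=f$ on $A$. Since $JC$ is convex, $F$ takes its values in $C$.

Suppose first that $x\notin A$ and $0<d(x,x')\le\delta(x)/2$. By (3.7), both $G_x$ and $G_{x'}$ are defined on $\Delta_I$. Choose $j$ with $\psi_j(x)=1$. Moving a mass $s>0$ from an index outside $I(x)$ to $j$ changes $G_x$ by at most $2s+2ms-(2m+3)s<0$. Hence $\lambda=\lambda(x)$ minimizes $G_x$ on all of $\Delta_I$. Likewise, $\lambda'=\lambda(x')$ minimizes $G_{x'}$ there.

The difference $G_x-G_{x'}$ has Lipschitz constant $\lesssim d(x,x')/\delta(x)$ on $\Delta_I$. The two minimality properties give

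$$
\begin{aligned}
\frac{|\lambda-\lambda'|_1^2}{2m}+\Gamma_{\Psi_j}(\lambda,\lambda')&\le\Gamma_{G_x}(\lambda,\lambda')\le G_x(\lambda')-G_x(\lambda)\\
&\le(G_x-G_{x'})(\lambda')-(G_x-G_{x'})(\lambda)\lesssim\frac{d(x,x')}{\delta(x)}\,|\lambda-\lambda'|_1.
\end{aligned}
$$

So (3.1) holds for $\Psi_j$ with $\varepsilon\asymp d(x,x')/\delta(x)$. Since $t_j\asymp\delta(x)\asymp h$, Lemma 3.2 yields (3.6).

The last assertion of Lemma 3.2 gives $\|F(x)-f(a_j)\|\lesssim\delta(x)$ for $j\in I(x)$. Therefore $\|F(x)-f(a)\|\lesssim d(x,a)$ for all $x\in X$ and $a\in A$. If $d(x,x')>\delta(x)/2$, choose $a\in A$ with $d(x,a)<2d(x,x')$. Then $\|F(x)-F(x')\|\lesssim d(x,x')$, which implies (3.6) because $\omega_p(t)\ge t$. □

## 4. Sharp retraction theorem

Let $B$ be the closed unit ball of $L_p[0,1]$. For a mapping $\rho$ defined on $B$, put

$$
m_\rho(t)=\sup\{\|\rho x-\rho x'\|:\ x,x'\in B,\ \|x-x'\|\le t\}.
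$$

**Theorem 4.1.** *Let $1<p<\infty$.*

(a) *If $C\subset L_p$ is a generalized nonexpansive retract of dimension $n<\infty$, there is a retraction of $L_p$ onto $C$ whose modulus of continuity on each bounded set is $O(\omega_p)$. If $p<\tau$, it is Lipschitz on $L_p$, with a constant depending only on $p$ and $n$.*

(b) *There is a compact one-dimensional generalized nonexpansive retract $C\subset B$ of $L_p[0,1]$ such that every retraction $\rho:B\to C$ satisfies $m_\rho(t)\gtrsim\omega_p(t)$ for $0<t\le1$. If $p\ge\tau$, then $C$ contains no nonconstant rectifiable curve.*

*Proof.* (a) By Lemma 3.3, Theorem 3.4 applies to $X=L_p$, $A=C$ and the identity mapping. Both assertions follow from (3.6), since $h\,\omega_p(t/h)$ is nondecreasing in $h$.

(b) For $0\le t\le1$ define $u_t\in L_q[0,1]$ by $u_t(s)=s-t$. Put $\gamma(t)=J^{-1}u_t$ and $C=\gamma([0,1])\subset B$. Since $\|u_t\|\asymp1$, two applications of Lemma 2.1(a), together with (2.3), give

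$$
\|\gamma(t)-\gamma(t')\|^p\asymp|t-t'|^p\int_0^1\big(|s-t|+|t-t'|\big)^{q-p}ds\asymp\omega_p(|t-t'|)^p.\tag{4.1}
$$

Thus $C$ is a compact arc. As $JC$ is a segment, $C$ is a generalized nonexpansive retract by Theorem 1.1.

Given $0<t\le1$, divide the straight segment from $\gamma(0)$ to $\gamma(1)$ into $N=\lceil2/t\rceil\le3/t$ equal pieces. Each has length at most $t$. A retraction $\rho$ sends the division points to points $\gamma(t_0),\dots,\gamma(t_N)$ with $t_0=0$ and $t_N=1$. Some $i$ satisfies $|t_i-t_{i-1}|\ge t/3$. Hence $m_\rho(t)\gtrsim\omega_p(t/3)\ge\omega_p(t)/3$.

Finally, a curve in $C$ from $\gamma(t)$ to $\gamma(t')\ne\gamma(t)$ visits, in order, the images of $N+1$ equally spaced parameters. Its length is therefore $\gtrsim N\omega_p(|t-t'|/N)$ for every $N$. This tends to infinity if $p\ge\tau$. □

The integral in (4.1) is the familiar one that measures the $L_p$-smoothness of a power function; see [13]. For $p>\tau$, (4.1) shows that $C$ is a snowflake arc of Hausdorff dimension $p(p-1)/(2p-1)$.

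**Corollary 4.2.** *In $L_p[0,1]$, $1<p<\infty$, the following are equivalent:*

(a) *$p<(3+\sqrt5)/2$;*

(b) *every finite-dimensional generalized nonexpansive retract is a Lipschitz retract;*

(c) *any two points $z,z'$ of any generalized nonexpansive retract are joined in it by a curve of length $\lesssim\|z-z'\|$;*

(d) *every generalized nonexpansive retract is rectifiably connected.*

*Proof.* If (a) holds, Theorem 4.1(a) gives (b). Theorem 3.4, applied to the interval $X=[0,\|z-z'\|]$ and the set $A$ of its endpoints, gives (c) and hence (d). If (a) fails, the arc of Theorem 4.1(b) violates (b), (c) and (d). □

The retraction in Theorem 4.1(a) cannot in general be taken to be $R_C$.

**Example 4.3.** *For $p>2$ and $\alpha>2/p$, there is a one-dimensional generalized nonexpansive retract $C\subset L_p[0,1]$ such that $R_C$ is not locally $\alpha$-Hölder.*

Choose $0<b<r$ with $(q+1-b)/p<\alpha$; the constants below may depend on $b$. Put

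$$
v(s)=s^{-b/q},\qquad u_t(s)=(s-t)v(s),\qquad\gamma(t)=J^{-1}u_t,\qquad C=\gamma([0,1]).
$$

The function

$$
g(t)=\langle\gamma(t),v\rangle=\|u_t\|^{2-q}\int_0^1(s-t)^{[r]}s^{-b}\,ds
$$

satisfies $|g(t)-g(0)|\lesssim t$, because $|(s-t)^{[r]}-s^r|\lesssim ts^{r-1}$ and $b<r$. Choose $z\in L_p$ with $\langle z,v\rangle=1$, and put $x_t=\gamma(0)+(g(t)-g(0))z$. Then $\langle x_t-\gamma(t),v\rangle=0$, so $R_Cx_t=\gamma(t)$ by (2.1). Now $\|x_t-x_0\|=O(t)$, whereas Lemma 2.1(a) gives

$$
\|\gamma(t)-\gamma(0)\|^p\gtrsim t^q\int_0^ts^{-b}\,ds\asymp t^{q+1-b}.
$$

## 5. Retracts of arbitrary dimension

For $p\ne2$, the restriction on the dimension in Theorem 4.1(a) cannot be removed. Part (a) below is the standard estimate mentioned in the introduction, and is included for comparison. The proof of (b) borrows the squared-cosine density and the integration by parts used with the van Trees inequality [3].

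**Theorem 5.1.** *Let $1<p<\infty$ and $\alpha=p_-/p_+=\min\{p/2,2/p\}$.*

(a) *For every generalized nonexpansive retract $C\subset L_p$, the retraction $R_C$ is $\alpha$-Hölder on bounded sets.*

(b) *There is a generalized nonexpansive retract $C\subset B$ of $L_p[0,1]$ such that every retraction $\rho:B\to C$ satisfies $\liminf_{t\to0}m_\rho(t)/t^\alpha>0$.*

*Proof.* (a) Let $x,x'$ lie in a bounded set. Then $z=R_Cx$ and $z'=R_Cx'$ also lie in a bounded set, and the constants may depend on it. By (2.1),

$$
b:=\langle z-z',Jz-Jz'\rangle\le\|x-x'\|\,\|Jz-Jz'\|.
$$

Inequality (2.2) in $L_q$ gives $\|Jz-Jz'\|\lesssim b^{1-1/p_-}$. Together with (2.2) in $L_p$, this yields $\|z-z'\|^{p_+}\lesssim b\lesssim\|x-x'\|^{p_-}$.

(b) *Construction.* Let $n$ range over the powers of $2$. Let $W$ be the symmetric orthogonal Walsh matrix of order $n$, whose entries are $\pm n^{-1/2}$. On $\mathbb R^n$ put

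$$
|a|_{(1)}=\Big(\frac1n\sum_i|a_i|^p\Big)^{1/p},\qquad|a|_{(2)}=|Wa|_{(1)},\qquad Q_n=\{a:\ |a|_\infty,|Wa|_\infty\le\pi/2\}.
$$

Take independent random variables $X_n$ on $[0,1]$, with $X_n$ uniform on $\{\pm1\}\times\{1,\dots,2n\}$. For $a,a'\in\mathbb R^n$, let $T_n(a,a')$ be the function that equals $\pm$ the $i$-th coordinate of $(a,Wa')$ where $X_n=(\pm1,i)$. It has mean zero, and

$$
\|T_n(a,a')\|^p=\tfrac12\big(|a|_{(1)}^p+|a'|_{(2)}^p\big).
$$

Let $K_n=\{T_n(a,a):a\in Q_n\}$, and let $K$ be the closed convex hull of $\bigcup_nK_n$. The conditional expectation $\mathbb E_n$ given $X_n$ fixes $K_n$ and annihilates the other sets $K_l$. So it maps $K$ into $K_n$.

The set $K$ lies in $\mathcal U=\{f:|f|\le\pi/2\}$, on which the topologies of $L_p$ and $L_q$ agree. By Lemma 2.1(a), $\Theta(f)=J^{-1}((2+f)/4)$ is a bi-Lipschitz embedding of $(\mathcal U,\|\cdot\|_p)$ into $B$. By Theorem 1.1, $C=\Theta(K)$ is a generalized nonexpansive retract.

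Let $\rho:B\to C$ be a retraction. We may assume that $m_\rho(t)\to0$ as $t\to0$. Since $B$ is convex, $m_\rho(st)\le(1+s)m_\rho(t)$. Let $\chi$ denote pointwise truncation to $[-\pi/2,\pi/2]$, and define $c=c(a,a')\in Q_n$ by

$$
T_n(c,c)=\mathbb E_n\,\Theta^{-1}\rho\,\Theta\,\chi\,T_n(a,a').
$$

Then $c(a,a)=a$ on $Q_n$ and, for $j=1,2$,

$$
|c(a+h,a'+h')-c(a,a')|_{(j)}\lesssim m_\rho\big(|h|_{(1)}+|h'|_{(2)}\big).\tag{5.1}
$$

*Averaging.* Let $a$ be a random point whose density $\varphi$ is proportional to $\prod_i\cos^2(a_i)\cos^2((Wa)_i)$ on $Q_n$ and vanishes elsewhere. This density is of class $C^1$. With tangents taken coordinatewise, put

$$
S=-\nabla\log\varphi(a)=2\tan(a)+2W\tan(Wa).
$$

Marginals of log-concave functions are log-concave [12]. Hence $a_i$ has a density $g(t)\cos^2t$ on $[-\pi/2,\pi/2]$ with $g$ even and nonincreasing in $|t|$. It follows that $\int_{-\pi/2}^{\pi/2}g(t)\cos2t\,dt\ge0$, that is, $\mathbb E\tan^2a_i\le1$. The vector $Wa$ has the same law as $a$, so $\mathbb E|S|_2^2\le16n$. Integration by parts gives $\mathbb E\langle a,S\rangle=n$.

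Let $h_1,h_2$ be standard Gaussian vectors, independent of each other and of $a$. For $0<\sigma\le1$ put $\bar c=c(a+\sigma h_1,a+\sigma h_2)$. The gradient in the first variable of the joint density of $(a,a+\sigma h_1,a+\sigma h_2)$ has integral zero in that variable. Pairing it with $c$ and integrating, we obtain

$$
\sigma\,\mathbb E\langle\bar c,S\rangle=\mathbb E\langle\bar c,h_1+h_2\rangle.\tag{5.2}
$$

The coordinates of $\bar c-a$ are bounded by $\pi$, so (5.1) gives

$$
n^{-1}\,\mathbb E|\bar c-a|_2^2\le\pi\,\mathbb E|\bar c-a|_{(1)}\lesssim m_\rho(\sigma).
$$

By the Cauchy–Schwarz inequality, we can fix $\sigma$, independently of $n$, so that $\mathbb E\langle\bar c,S\rangle\ge n/2$. Then (5.2) shows that $\mathbb E\langle\bar c,h_j\rangle\ge\sigma n/4$ for some $j\in\{1,2\}$.

*Conclusion.* There is an orthonormal basis $(b_i)$ of $\mathbb R^n$ with

$$
|b_i|_{(j)}=n^{-1/p_-},\qquad|\langle y,b_i\rangle|\le n^{1/p_+}|y|_{(3-j)}\quad(y\in\mathbb R^n).
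$$

For $j=1$, take the columns of $W$ if $p\ge2$ and the standard basis if $p<2$. For $j=2$, interchange these choices.

Put $g_i=\langle h_j,b_i\rangle$, and let $\bar c^{\,i}$ be obtained from $\bar c$ by replacing $h_j$ with $h_j-g_ib_i$. Since $\bar c^{\,i}$ is independent of $g_i$, (5.1) gives

$$
\frac{\sigma n}4\le\sum_i\mathbb E\big[g_i\langle\bar c-\bar c^{\,i},b_i\rangle\big]\lesssim n^{1+1/p_+}\,m_\rho(n^{-1/p_-}).
$$

Thus $m_\rho(t)\gtrsim\sigma t^\alpha$ for $t=n^{-1/p_-}$. These values of $t$ form a geometric sequence and $m_\rho$ is nondecreasing, so the estimate holds for all small $t$. □
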